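\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Sharp Threshold on the Model Error for Learning Local Cost Corrections in MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Model Predictive Control (MPC) scheme built on a wrong model yields the optimal policy of the real system once its cost is suitably corrected. We ask when the correction of the stage cost can be learned. We consider problems with bounded costs and discount factor $\gamma$, in which the real system follows the model with probability at least $1-\eps$ at each step, and the correction is constant on each of $d$ known cells. The value function need not have a compact representation. The answer is decided by $\kappa=\gamma\eps/(1-\gamma)$. If $\kappa<1$, an episodic temporal-difference rule that can reset the system to predicted states finds a policy with expected loss $\delta$ at the initial state. The number of transitions it uses is nearly linear in $d$, polynomial in $1/\delta$, $1/(1-\gamma)$ and $1/(1-\kappa)$, and independent of the state space. These resets are unnecessary if $\eps<1-\gamma$. If $\kappa>1$, every method needs, in the worst case, a number of transitions exponential in $d$, even with a simulator. For arbitrary linear parametrizations of the correction, and with a simulator, the threshold on $\kappa$ is of order $d^{-1/2}$.
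\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) computes its inputs from a model, and loses performance when that model is wrong. Reinforcement Learning (RL) needs no model, but usually has to represent a value function or a policy over the whole state space. Gros and Zanon \cite{GZ} proposed to use the MPC scheme itself as the function approximator of RL. They proved that, under mild conditions, a scheme based on a wrong model produces the optimal policy of the real system if its cost is modified appropriately. For long horizons it suffices to modify the stage cost. The idea has a precursor in modifier adaptation \cite{Marchetti}, and has been extended to other optimality criteria \cite{Kordabad} and to conditions on the model \cite{Anand}.

These are existence results. The modified cost depends on the unknown system, and it is pointed out in \cite{GZ} that the RL methods used to find it carry no guarantee of global optimality. Later work analyzes the convergence of gradient-based tuning \cite{Zuliani,Cai}, but the guarantees of this type known to us concern stationary points. The existence theory also gives the accuracy of the model almost no role, since a poor model can be corrected as well as a good one. It therefore leaves open a basic question: how wrong can the model be, if the correction is to be \emph{learned} from a reasonable amount of data?

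In this paper, we answer this question for discounted problems with bounded costs. We measure the model error by the probability $\eps$ that a transition does not follow the model, and set
\begin{align}
\kappa=\frac{\gamma\eps}{1-\gamma}. \label{eq:kappa}
\end{align}
This is the expected discounted number of model failures. Suppose that the correction is constant on each of $d$ known cells. We show that it can be learned with polynomially many transitions if $\kappa<1$, provided that the system can be reset to states predicted by the model. Plain closed-loop episodes suffice if $\eps<1-\gamma$. We also show that exponentially many transitions are needed in the worst case if $\kappa>1$, whatever the method and the access to the system.

The positive result is constructive. It applies to finite-horizon schemes solved to global optimality, and extends with an error term to local bases such as B-splines. The learning rule starts from a cost that is too low, and subtracts from each Temporal-Difference (TD) error a multiple of a later one. This keeps the MPC value function below the optimal one throughout learning. The negative result also covers policy gradients, system identification and their combinations.

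The closest work on the positive side is operator splitting value iteration \cite{Rakhsha}. It iterates the same correction over the entire state space, and its sup-norm contraction argument requires $\kappa<1/2$ in our notation. Larger errors are treated in \cite{Euler}, again through repeated applications of the true Bellman operator. For tabular problems, an approximate model need not reduce the worst-case sample complexity \cite{Feng}. Optimistic $Q$-learning is efficient when the optimal action-value function is itself nearly piecewise constant \cite{Jin,Dong}, which we do not assume. On the negative side, \cite{Weisz} gives exponential lower bounds for linearly parametrized action-value functions, in the absence of a model. We are not aware of an earlier result locating the model error at which a cost correction ceases to be learnable.

Section \ref{sec:Setting} sets up the problem. Sections \ref{sec:Below} and \ref{sec:Above} treat the two sides of the threshold. Section \ref{sec:General} turns to arbitrary linear parametrizations. Section \ref{sec:Cases} examines two special cases, including convex linear MPC with a model error measured by a distance.

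\section{Cost Correction for an Inexact Model} \label{sec:Setting}

We write $x=(s,a)$ for a state-input pair. The real system has an unknown transition kernel $P$, and $PV(x)$ denotes the mean of $V(s_+)$ for $s_+\sim P(\cdot\,|\,x)$. The stage cost $L$ is known and takes values in $[0,1]$, so state constraints are understood to be relaxed. We fix $0<\gamma<1$ and put $H=1/(1-\gamma)$. The optimal value functions satisfy
\begin{align}
Q_\star=L+\gamma PV_\star,\qquad V_\star(s)=\min_a Q_\star(s,a).
\end{align}
The cost of a policy $\pi$ on the real system is $V^\pi$, and its \emph{loss} at $s$ is $V^\pi(s)-V_\star(s)\in[0,H]$. The state and input spaces are arbitrary. We assume that all minima over inputs are attained by measurable policies. For functions, $\|\cdot\|$ is the supremum norm. The notation $\tilde O$ hides logarithmic factors.

The model is a known kernel $\hat P$ such that, for a known $\eps\in[0,1]$,
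\begin{align}
P(\cdot\,|\,x)\geq(1-\eps)\hat P(\cdot\,|\,x),\qquad\forall\,x. \label{eq:Error}
\end{align}
Equivalently, $P=(1-\eps)\hat P+\eps P_1$ for some kernel $P_1$. For a deterministic model, the prediction is exact with probability at least $1-\eps$. For a scenario tree, each scenario has at least $1-\eps$ times its nominal probability, and the remaining mass is arbitrary. A deterministic model of a system with continuous noise has $\eps=1$; we return to that case in Section \ref{sec:Convex}.

The correction of \cite{GZ} is
\begin{align}
g_\star=\gamma(P-\hat P)V_\star,\qquad\|g_\star\|\leq\kappa,
\end{align}
where the bound follows from $0\leq V_\star\leq H$. It turns the Bellman equation of the real system into one for the model:
\begin{align}
Q_\star=L+g_\star+\gamma\hat PV_\star. \label{eq:GZ}
\end{align}
We approximate it by $g_\theta=\sum_{j=1}^d\theta_j\phi_j$, with known functions $\phi_j$. The MPC scheme is defined by $V^0_\theta=-H$ and
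\begin{align}
Q^n_\theta=L+g_\theta+\gamma\hat PV^{n-1}_\theta,\quad V^n_\theta(s)=\min_aQ^n_\theta(s,a). \label{eq:MPC}
\end{align}
For a horizon $N\geq1$ we put $Q_\theta=Q^N_\theta$ and $V_\theta=V^N_\theta$, and let $\pi_\theta(s)$ minimize $Q_\theta(s,\cdot)$. We allow $N=\infty$. For a deterministic model, this is the usual optimal control problem with stage cost $L+g_\theta$. Its terminal cost is a constant, so that no approximation of $V_\star$ is stored.

\begin{Lemma} \label{lem:Basic}
Let $\|g_\theta\|\leq1$ and $\zeta=3\gamma^N$. Then $-H\leq V_\theta\leq2H$ and
\begin{align}
Q_\theta=L+g_\theta-e_\theta+\gamma\hat PV_\theta,\qquad0\leq e_\theta\leq\zeta.
\end{align}
If moreover $g_\theta\leq g_\star$, then $V_\theta\leq V_\star$.
\end{Lemma}
\begin{IEEEproof}
The stage cost lies in $[-1,2]$. This gives the bounds on $V_\theta$, and $0\leq V^1_\theta-V^0_\theta\leq3$. By monotonicity of \eqref{eq:MPC}, $0\leq V^N_\theta-V^{N-1}_\theta\leq3\gamma^{N-1}$, and we take $e_\theta=\gamma\hat P(V^N_\theta-V^{N-1}_\theta)$. The last claim follows by induction from $V^0_\theta\leq V_\star$ and \eqref{eq:GZ}. For $N=\infty$, pass to the limit.
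\end{IEEEproof}

The TD error of a real transition and its mean are
\begin{subequations}
\begin{align}
\tau&=L(x)+\gamma V_\theta(s_+)-Q_\theta(x),\\
\E[\tau\,|\,x]&=\big(\gamma(P-\hat P)V_\theta-g_\theta+e_\theta\big)(x). \label{eq:MeanTD}
\end{align}
\end{subequations}

We call the basis \emph{local with resolution} $\eta$ if $\phi_j\geq0$, $\sum_j\phi_j=1$, and $g_\star$ varies by at most $\eta$ on each of the nonempty sets $\{\phi_j>0\}$. Indicators of cells on which $g_\star$ is constant have $\eta=0$. With $\theta^\star_j=\inf\{g_\star(x):\phi_j(x)>0\}$, we have
\begin{align}
\theta^\star_j\leq g_\star(x)\leq\theta^\star_j+\eta\quad\text{whenever }\phi_j(x)>0. \label{eq:Local}
\end{align}
In particular, $\theta\leq\theta^\star$ implies $g_\theta\leq g_\star$.

\section{Reinforcement Learning Below the Threshold} \label{sec:Below}

By \eqref{eq:MeanTD}, $g_\theta+\tau$ is an estimate of $g_\star$ whose bias depends on the unknown function $V_\star-V_\theta$. As long as $g_\theta\leq g_\star$, this function lies between $0$ and $V^{\pi_\theta}-V_\theta$, which can be measured in closed loop. We use that measurement to give the bias a known sign.

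\subsection{The Learning Rule}
Learning proceeds in episodes, whose initial states may depend on the past in any way. We treat two kinds of access at once, through a number $\beta$ and a kernel $M$:
\begin{itemize}
\item[(A)] \emph{Closed loop only}, for $\eps<1$: $\beta=\eps/(1-\eps)$ and $M=P$.
\item[(B)] \emph{With resets} to states drawn from the model: $\beta=\eps$ and $M=\hat P$.
\end{itemize}
In both cases \eqref{eq:Error} gives
\begin{align}
\hat P\leq P+\beta M. \label{eq:Domination}
\end{align}
We define
\begin{align}
\lambda=\gamma\beta H,\quad c=\frac{1-\lambda}{2H},\quad K=\frac{P+\beta M}{1+\beta},
\end{align}
and assume $\lambda<1$. This means $\eps<1-\gamma$ in case (A), and $\kappa<1$ in case (B). Note that $\kappa\leq\lambda$, $0<c<1/2$ and
\begin{align}
\gamma(1+\beta)=1-2c. \label{eq:c}
\end{align}

Let $T$ be the number of episodes, $\iota=\log(2dT^2)$ and $\omega(n)=10H\sqrt{\iota/n}$. Each index $j$ starts with $\theta_j=-1$ and an empty batch of capacity $\lceil2/c\rceil$. An episode from $s_0$ uses the current policy $\pi_\theta$ throughout, and runs as follows.
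\begin{enumerate}
\item Draw $k\geq0$ with probability $c(1-c)^k$, and perform $k$ transitions with kernel $K$. Let $s$ be the state reached, and $x=(s,\pi_\theta(s))$.
\item Draw $j$ with probability $\phi_j(x)$. Perform a real transition from $x$ to $s_+$, and record its TD error $\tau$.
\item Continue from a state $s'\sim M(\cdot\,|\,x)$, taking $s'=s_+$ in case (A). Draw $k'\geq0$ with probability $(1-\gamma)\gamma^{k'}$. Perform $k'+1$ real transitions, and record the TD error $\tau'$ of the last one.
\item Add to batch $j$ the target
\begin{align}
G=g_\theta(x)+\tau-\lambda\tau'. \label{eq:Target}
\end{align}
If the batch is full, with $n$ entries of mean $\bar G$, set
\begin{align}
\theta_j\leftarrow\min\big\{1,\,\max\{\theta_j,\,\bar G-\omega(n)-\eta-\zeta\}\big\}, \label{eq:Update}
\end{align}
and open a new batch of capacity $\lfloor(1+c)n\rfloor$.
\end{enumerate}
An episode has mean length $1/c+H$, and requires one MPC solution per visited state. In case (A) it is an ordinary closed-loop run. Confidence terms and slowly growing batches are borrowed from optimistic $Q$-learning \cite{Jin,Zhang}. The new ingredient is the target \eqref{eq:Target}.

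\subsection{Analysis of One Episode}
The next lemma shows that the target does not overestimate $g_\star$, up to the truncation error. It also shows that the target exceeds the current parameters on average whenever the policy has a significant loss.

\begin{Lemma} \label{lem:Episode}
Let $\lambda<1$ and $-1\leq\theta\leq\theta^\star$. There is a function $b\geq0$, depending on $\theta$, such that
\begin{align}
\E[G\,|\,x,j]=g_\star(x)-b(x)+e_\theta(x) \label{eq:Bias}
\end{align}
and
\begin{align}
c\,(V^{\pi_\theta}-V_\star)(s_0)\leq\zeta+\E\big[g_\star(x)-\theta_j-(1+c)b(x)\big]. \label{eq:Progress}
\end{align}
\end{Lemma}
\begin{IEEEproof}
Put $W=V_\star-V_\theta$ and $u=V^{\pi_\theta}-V_\theta$. Lemma \ref{lem:Basic} gives $0\leq W\leq u$. For every pair $x=(s,\pi_\theta(s))$ we have $Q_\theta(x)=V_\theta(s)$, so the Bellman equation of $V^{\pi_\theta}$ yields
\begin{align}
\E[\tau\,|\,x]=u(s)-\gamma Pu(x). \label{eq:TDu}
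\end{align}
Hence $u(s')$ is the expected discounted sum of the TD errors from $s'$, that is, $u(s')=H\,\E[\tau'\,|\,s']$. Therefore
\begin{align}
\lambda\,\E[\tau'\,|\,x]=\gamma\beta Mu(x). \label{eq:Later}
\end{align}
Define $b=\gamma(P-\hat P)W+\gamma\beta Mu$. Given $x$, the index $j$ is independent of $G$, so \eqref{eq:MeanTD} and \eqref{eq:Later} give \eqref{eq:Bias}. By \eqref{eq:Domination}, \eqref{eq:c} and $0\leq W\leq u$,
\begin{align}
0\leq\gamma\beta M(u-W)\leq b\leq\gamma(P+\beta M)u\leq Ku. \label{eq:bBounds}
\end{align}

We now compute the mean of $G$ in a second way. From \eqref{eq:TDu}, \eqref{eq:Later} and \eqref{eq:c},
\begin{align*}
\E[G-g_\theta(x)\,|\,x]=u(s)-(1-2c)Ku(x).
\end{align*}
Since $k$ is geometric, $\E[u(s)]=c\,u(s_0)+(1-c)\E[Ku(x)]$. Moreover $\E[\theta_j\,|\,x]=g_\theta(x)$. With \eqref{eq:bBounds}, we obtain
\begin{align*}
\E[G-\theta_j]&=c\,u(s_0)+c\,\E[Ku(x)]\\
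&\geq c\,u(s_0)+c\,\E[b(x)].
\end{align*}
Inserting \eqref{eq:Bias}, $e_\theta\leq\zeta$ and $u\geq V^{\pi_\theta}-V_\star$ gives \eqref{eq:Progress}.
\end{IEEEproof}

\subsection{Regret with Respect to the Optimal Policy}
We can now state the first main result.

\begin{theorem} \label{thm:Upper}
Assume \eqref{eq:Error} and a local basis of $d$ functions with known resolution $\eta$. Assume $\eps<1-\gamma$ in case (A), or $\kappa<1$ in case (B). Let $R_T$ be the sum, over the $T$ episodes, of the loss of the current MPC policy at the initial state of the episode. Then
\begin{align}
\E[R_T]\leq43H\iota\sqrt{\frac{dT}{c^3}}+\frac{7d}{c^2}+\frac{2(\eta+3\gamma^N)}{c}\,T. \label{eq:Regret}
\end{align}
Moreover, with probability at least $1-1/T$, the inequality $V_\theta\leq V_\star$ holds at all states and in all episodes.
\end{theorem}
\begin{IEEEproof}
We index the quantities of episode $t$ by $t$, and write $\theta^t$ for its parameters. These always lie in $[-1,1]^d$. By Lemma \ref{lem:Basic}, $|\tau|,|\tau'|\leq3H$, and so $|G_t|\leq7H$. Let $\xi_t$ be $G_t$ minus its conditional mean given the earlier episodes, $x_t$ and $j_t$. Because $j_t$ is drawn before $G_t$, the variables $\xi_t$ of the successive episodes with $j_t=j$ are martingale differences. Each has a conditional range of length at most $14H$, and the batch capacities are deterministic. By the Azuma--Hoeffding inequality, a given batch of capacity $n$ is completed with a mean $|\bar\xi|>\omega(n)$ with probability at most
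\begin{align*}
2\exp\left(-\frac{n\,\omega(n)^2}{98H^2}\right)\leq\frac{1}{dT^2}.
\end{align*}
At most $dT$ batches are concerned. Hence the event $\mathcal E$ that this never happens has probability at least $1-1/T$.

We first show by induction that $\theta^t\leq\theta^\star$ on $\mathcal E$. This holds for $t=1$, as $\|g_\star\|<1$. Suppose that it holds up to an episode which completes a batch of index $j$ and capacity $n$. Let $b_t\geq0$ be the value at $x_t$ of the function of Lemma \ref{lem:Episode}, and $\bar b$ its mean over the batch. By \eqref{eq:Local} and \eqref{eq:Bias},
\begin{align*}
\theta^\star_j-\bar b-\omega(n)\leq\bar G\leq\theta^\star_j+\eta+\zeta+\omega(n).
\end{align*}
After the update \eqref{eq:Update} we therefore have
\begin{align}
\theta^\star_j-\bar b-2\omega(n)-\eta-\zeta\leq\theta_j\leq\theta^\star_j. \label{eq:Sandwich}
\end{align}
This closes the induction. With Lemma \ref{lem:Basic}, it proves the last claim of the theorem.

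Next, let $X_t=g_\star(x_t)-\theta^t_{j_t}-(1+c)b_t$ if $\theta^t\leq\theta^\star$, and $X_t=0$ otherwise. We bound $\sum_tX_t$ on $\mathcal E$. The first batches contain at most $5d/(2c)$ episodes in total, and each has $g_\star(x_t)-\theta^t_{j_t}\leq2$. Any other batch, complete or not, follows a completed batch of the same index, with some capacity $n$ and mean $\bar b$. It contains at most $(1+c)n$ episodes. By \eqref{eq:Local} and \eqref{eq:Sandwich}, each of them satisfies
\begin{align*}
g_\star(x_t)-\theta^t_{j_t}\leq\bar b+2\omega(n)+2\eta+\zeta.
\end{align*}
The terms $\bar b$ add up to at most $(1+c)n\bar b$. They are thus canceled by the terms $-(1+c)b_t$ of the preceding batch. The remaining terms $-(1+c)b_t$ are nonpositive, so that
\begin{align}
\sum_tX_t\leq\frac{5d}{c}+(2\eta+\zeta)T+30H\sqrt\iota\,\sum\sqrt n, \label{eq:SumX}
\end{align}
where the last sum runs over the completed batches.

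As $n\geq2/c$, the capacities grow by a factor of at least $1+c/2$. Each index therefore completes at most $1+\frac{5}{2c}\log T\leq2\iota/c$ batches. The Cauchy--Schwarz inequality gives $\sum\sqrt n\leq\sqrt{2d\iota T/c}$.

Finally, $X_t\leq2$ always, so the complement of $\mathcal E$ contributes at most $2$ to $\E[\sum_tX_t]$. Episodes in which $\theta^t\leq\theta^\star$ fails occur only outside $\mathcal E$, and contribute at most $H$ to $\E[R_T]$. To the other episodes we apply \eqref{eq:Progress}, conditionally on the past. This yields
\begin{align*}
\E[R_T]\leq H+\frac1c\left(2+\frac{5d}{c}+2(\eta+\zeta)T+43H\iota\sqrt{\frac{dT}{c}}\right).
\end{align*}
Since $H+2/c\leq2/c^2$, the bound \eqref{eq:Regret} follows.
\end{IEEEproof}

\begin{Corollary} \label{cor:PAC}
Under the assumptions of Theorem \ref{thm:Upper}, let $0<\delta\leq H$ and $\eta+3\gamma^N\leq c\delta/4$. An MPC policy with expected loss at most $\delta$ at a given state $s_0$ can be learned from
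\begin{align}
\tilde O\left(\frac{dH^6}{(1-\lambda)^4\delta^2}\right)
\end{align}
transitions on average.
\end{Corollary}
\begin{IEEEproof}
Start all episodes at $s_0$, and return the policy of a uniformly chosen episode. By \eqref{eq:Regret}, $T=\tilde O(dH^2/(c^3\delta^2))$ episodes suffice. Their mean length is at most $3/(2c)$.
\end{IEEEproof}

Some comments on these results are in order.
\begin{itemize}
\item The loss is measured against the optimal policy of the real system, not against a stationary point or the best tuning.
\item Only $g_\star$ is parametrized. The functions $V_\star$, $Q_\star$ and the optimal policy can be arbitrarily intricate, since the MPC scheme reconstructs them from the model.
\item No random perturbation of the inputs is used. The low initial cost makes the scheme explore.
\item When $V_\theta\leq V_\star$, \eqref{eq:TDu} shows that the expected discounted sum of the TD errors from any state bounds the loss at that state. Near-optimality can thus be checked on closed-loop data.
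\item Stopping the run at $H/\delta$ times its mean length adds at most $\delta$ to the expected loss, by Markov's inequality. The budget can thus be made deterministic while remaining polynomial.
\end{itemize}

\section{Intractability Above the Threshold} \label{sec:Above}

We now grant the learner much stronger access. It knows $L$, $\hat P$, $\eps$ and the basis. It may query any pair $x$, adaptively and at random, and receives the entire distribution $P(\cdot\,|\,x)$. It then returns a policy of any form.

\begin{theorem} \label{thm:Lower}
Let $\kappa>1$ and $\alpha=(1-1/\kappa)/5$. For every $d$ there are a finite model, a cost $L$, a state $s_0$, a partition of the pairs into at most $d$ cells, and a family of real systems with the following properties. Each system satisfies \eqref{eq:Error}, and its correction $g_\star$ is constant on every cell. Furthermore:
\begin{itemize}
\item[(i)] A learner with expected loss below $1/30$ at $s_0$ on every system of the family needs at least $2^{\alpha^2d/6-3}-1$ queries.
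\item[(ii)] If $d$ is replaced by $\min\{d,H\}$ in this bound, the model can be chosen deterministic, with two admissible inputs.
\end{itemize}
\end{theorem}

\subsection{Systems That Hide Their Correction}
As in \cite{DuRep,Weisz}, we use exponentially many weakly correlated hypotheses, each of which favors a different input. The difficulty is that a correction is normally visible through \eqref{eq:MeanTD} wherever it is nonzero. We hide it by sending the system, with probability $\eps$, to a state whose optimal value cancels it under all hypotheses but one.

Let $Z$ be a finite set with a Markov kernel $\mu$. Let $J\geq2$, and let each $z\in Z$ have an \emph{owner} $o(z)\in\{1,\ldots,J\}$. For $\eps>0$ and functions $g_1,\ldots,g_J:Z\to[-1,1]$, define
\begin{align}
U_i=(I-\gamma\mu)^{-1}g_i,\qquad h_z(i)=\mu U_i(z)+\frac H\kappa\,g_i(z).
\end{align}

\begin{Lemma} \label{lem:Hide}
Let $k\geq1$ and $n_a$ be integers with $n_a^k\geq J$. Assume the following.
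\begin{itemize}
\item[(a)] For every $z$ and $j\neq o(z)$ there is $\sigma=\sigma(z,j)\in Z$, owned by $j$, such that for all $i\neq o(z)$,
\begin{align}
h_z(i)-h_z(j)\leq\gamma^{k-1}\big(U_i(\sigma)-U_j(\sigma)\big). \label{eq:Hide}
\end{align}
\item[(b)] There are $\Gamma>0$ and points $z_j$, owned by $j$, such that $U_i(z_j)-U_i(z_i)\geq\Gamma$ for $i\neq j$.
\end{itemize}
Put $C=H+\gamma^{1-k}H(1+1/\kappa)$. Then there are a finite model with $n_a$ inputs, deterministic if $\mu$ is, a cost with values in $[0,1]$, a state $s_0$ and $J$ real systems satisfying \eqref{eq:Error}, as follows. Each pair is either \emph{neutral} or a \emph{copy} of some $z\in Z$. The correction of system $i$ is $0$ on neutral pairs and $g_i(z)/(2C)$ on the copies of $z$. A learner making at most $J/2-1$ queries has expected loss at least $\gamma^{k-1}\Gamma/(4C)$ at $s_0$ on one of the systems.
\end{Lemma}
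\begin{IEEEproof}
The states are the points of $Z$, an absorbing state, one exit state $y'_z$ for each $z$, and the nodes of several trees. There is one tree with root $s_0$, and one with root $y_z$ for each $z$. In a tree, the first $k-1$ inputs move deterministically to distinct children. The $n_a^k$ state-input pairs at the last level are the \emph{leaves}. In the tree of $s_0$ we label the leaves by $1,\ldots,J$, using every label. In the tree of $y_z$ we do the same with the labels other than $o(z)$.

The copies and the costs are as follows.
\begin{itemize}
\item At a state $z\in Z$, every pair is a copy of $z$.
\item In the tree of $s_0$, a leaf with label $j$ is a copy of $z_j$.
\item In the tree of $y_z$, a leaf with label $j$ is a copy of $\sigma(z,j)$. It has the cost $\gamma^{1-k}h_z(j)-U_j(\sigma(z,j))$.
\item At $y'_z$, every input has the cost $h_z(o(z))$ and leads to the absorbing state.
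\end{itemize}
All pairs not declared to be copies are neutral, and all other costs are zero. On neutral pairs, the model and all real systems agree. On a copy of $z$, the model is $\mu(\cdot\,|\,z)$. There, system $i$ follows the model with probability $1-\eps$. Otherwise it jumps to $y_z$ if $i\neq o(z)$, and to $y'_z$ if $i=o(z)$. Thus \eqref{eq:Error} holds.

Extend $g_i$ to all pairs, by $g_i(z)$ on the copies of $z$ and by zero on neutral pairs. Let $V_i$ be the infinite-horizon optimal value of the model with cost $L+g_i$. Then $V_i=U_i$ on $Z$ and $V_i(y'_z)=h_z(o(z))$. For $i\neq o(z)$, writing $\sigma_j=\sigma(z,j)$,
\begin{align*}
V_i(y_z)&=\min_{j\neq o(z)}\Big[h_z(j)+\gamma^{k-1}\big(U_i(\sigma_j)-U_j(\sigma_j)\big)\Big]\\
&=h_z(i),
\end{align*}
because of \eqref{eq:Hide}, which is an equality for $j=i$. In both cases, the jump from a copy of $z$ reaches a state where $V_i=h_z(i)$. The kernel $P^{(i)}$ of system $i$ therefore satisfies, on such a copy,
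\begin{align*}
\gamma(P^{(i)}-\hat P)V_i=\gamma\eps\big(h_z(i)-\mu U_i(z)\big)=g_i(z).
\end{align*}
On neutral pairs, both $\gamma(P^{(i)}-\hat P)V_i$ and $g_i$ vanish. Hence $V_i$ solves the Bellman equation of system $i$. It follows that $V_\star=V_i$ and $g_\star=g_i$.

By (b), a policy that selects a label other than $i$ in the tree of $s_0$ loses at least $\gamma^{k-1}\Gamma$ on system $i$. All costs lie in $[-C,C]$. Replacing $L$ by $1/2+L/(2C)$ brings them into $[0,1]$, and divides corrections and losses by $2C$.

Fix the random choices of the learner, and run it with the answers in which all jumps go to the states $y_z$. Its $n$ queries involve at most $n$ owners. For every other $i$, it behaves identically on system $i$ and returns the same policy. The probabilities with which that policy selects the labels in the tree of $s_0$ do not depend on $i$, and sum to one. For a uniformly drawn $i$, the right label is therefore selected with probability at most $(n+1)/J\leq1/2$. Averaging over the random choices of the learner concludes the proof.
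\end{IEEEproof}

\subsection{Piecewise Constant Corrections}
\begin{IEEEproof}[Proof of Theorem \ref{thm:Lower}]
Note that $\alpha\leq1/5$ and $1/\kappa=1-5\alpha$, and that $\kappa>1$ forces $\gamma>1/2$. Let $q=\lceil2\mathrm e/\alpha\rceil\leq6/\alpha$. For (i), put $m=\lfloor(d-1)/q\rfloor$. For (ii), let $m$ be the smaller of this number and $\lfloor\alpha H\rfloor$. Put $J=2^{\lfloor\alpha m\rfloor}$. Then $\log_2J\geq\alpha^2d/6-2$ in case (i), and $\log_2J\geq\alpha^2\min\{d,H\}/6-2$ in case (ii). The claims are void if $J=1$, so we assume $J\geq2$.

Consider words of length $m$ over $q$ letters, and let $r=\lceil\alpha m\rceil$. The fraction of words that agree with a given word in at least $r$ positions is at most
\begin{align*}
\binom mrq^{-r}\leq\left(\frac{\mathrm em}{rq}\right)^r\leq2^{-\alpha m}.
\end{align*}
The greedy Gilbert--Varshamov selection thus gives words $w^1,\ldots,w^J$ such that, for $i\neq j$, the fraction $a_{ij}$ of positions where $w^i$ and $w^j$ agree is at most $\alpha$.

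Let $Z$ consist of the points $(j,t)$ with $1\leq j\leq J$ and $1\leq t\leq m$, and let $o(j,t)=j$. Put $g_i(j,t)=-1$ if $w^i_t=w^j_t$, and $g_i(j,t)=0$ otherwise. We place the copies of $(j,t)$ in the cell $(t,w^j_t)$, and the neutral pairs in one further cell. There are at most $qm+1\leq d$ cells, and every $g_i$ is constant on each of them. The kernels below preserve the owner, so that $U_j(j,t)=-H$. We take $z_j=(j,1)$, and $\sigma(z,j)=(j,t)$ for $z=(l,t)$. In checking \eqref{eq:Hide}, we may assume that $i,j,l$ are distinct.

For (i), let $\mu$ redraw $t$ uniformly, and take $k=1$, $n_a=J$. Then $\mu U_i(l,t)=-Ha_{il}$, and
\begin{align*}
h_z(i)-h_z(j)&\leq\alpha H+(1-5\alpha)H\big(g_i(z)-g_j(z)\big),\\
U_i(\sigma)-U_j(\sigma)&\geq1+g_i(\sigma)+\gamma(1-\alpha)H.
\end{align*}
If $g_i(z)\leq g_j(z)$, then \eqref{eq:Hide} follows from $\alpha\leq\gamma(1-\alpha)$. Otherwise $w^j_t=w^l_t\neq w^i_t$, so that $g_i(\sigma)=0$. The first difference is then at most $(1-4\alpha)H$. The second is at least $(1-\alpha)H$, since $1+\gamma H=H$. So (a) holds. The second inequality also gives (b) with $\Gamma=2H/5$. As $C\leq3H$, Lemma \ref{lem:Hide} yields a loss of at least $1/30$.

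For (ii), let $\mu$ advance $t$ cyclically, and take $k=\log_2J$, $n_a=2$. Since $k\leq m\leq\alpha H$, we have $\gamma^{k-1}\geq\gamma^m\geq1-\alpha$ and $1-\gamma^m\geq(1-\alpha)m/H$. For $i\neq j$, summing over the cycles gives
\begin{align*}
0\geq U_i(j,t)\geq-\frac{\alpha m}{1-\gamma^m}\geq-2\alpha H.
\end{align*}
The left side of \eqref{eq:Hide} is thus at most $2\alpha H+H/\kappa=(1-3\alpha)H$. The right side is at least $(1-\alpha)(1-2\alpha)H\geq(1-3\alpha)H$. So (a) holds, and (b) holds with $\Gamma=3H/5$. As $\gamma^{k-1}\geq4/5$ and $C\leq7H/2$, the loss is at least $6/175>1/30$.
\end{IEEEproof}

Corollary \ref{cor:PAC} and Theorem \ref{thm:Lower} together have the following consequences for piecewise constant corrections.
\begin{itemize}
\item For every $\gamma>1/2$, with resets or with a simulator, the worst-case amount of data passes from nearly linear to exponential in $d$ exactly at $\eps=(1-\gamma)/\gamma$.
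\item With closed-loop episodes only, the transition takes place between $\eps=1-\gamma$ and $\eps=(1-\gamma)/\gamma$. The ratio of these values tends to one as $\gamma\to1$.
\item The lower bound concerns the case where the MPC scheme is relied upon to produce $V_\star$. If $V_\star$ also lies in a known low-dimensional linear space, then by \eqref{eq:GZ} so does $Q_\star$. For such problems, polynomial bounds are known in the finite-horizon setting without any model \cite{DuBil}.
\end{itemize}

\section{General Linear Parametrizations} \label{sec:General}

Quadratic or polynomial corrections are not local. In this section the basis is arbitrary, $N=\infty$, and transitions can be sampled from any pair. A finite set $\mathcal X$ of pairs is a \emph{design with constant} $\Lambda\geq1$ if $\|g_\theta\|\leq\Lambda\max_{x\in\mathcal X}|g_\theta(x)|$ for all $\theta\in\mathbb R^d$.

Let $\Theta$ be a compact set of parameters with $\|g_\theta\|\leq1$. Starting anywhere in $\Theta$, we iterate
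\begin{align}
\theta\leftarrow\arg\min_{\theta'\in\Theta}\,\max_{x\in\mathcal X}\,\big|g_{\theta'}(x)-g_\theta(x)-\bar\tau(x)\big|, \label{eq:Fitted}
\end{align}
where $\bar\tau(x)$ is the mean of fresh TD errors sampled at $x$. This is a fitted version of the iteration of \cite{Rakhsha}, with extrapolation from a design as in \cite{Lattimore}. The next lemma does not use \eqref{eq:Error}.

\begin{Lemma} \label{lem:Gain}
Let $\theta^\circ\in\Theta$ have the Bellman residual $\eta^\circ=\|\gamma(P-\hat P)V_{\theta^\circ}-g_{\theta^\circ}\|$. Assume that for all $\theta\in\Theta$,
\begin{align}
\gamma\big\|(P-\hat P)(V_\theta-V_{\theta^\circ})\big\|\leq\frac{\|g_\theta-g_{\theta^\circ}\|}{4\Lambda}. \label{eq:Gain}
\end{align}
Then, for $0<\delta\leq H$, iteration \eqref{eq:Fitted} finds $\theta$ with
\begin{align*}
\E\|V^{\pi_\theta}-V_\star\|\leq\delta+10\Lambda H^2\eta^\circ
\end{align*}
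from $\tilde O(|\mathcal X|\Lambda^2H^6/\delta^2)$ transitions.
\end{Lemma}
\begin{IEEEproof}
We run $\lceil\log_2(16H^2/\delta)\rceil$ iterations. By Hoeffding's inequality, the stated number of transitions brings every $\bar\tau(x)$ within $\nu=\delta/(32\Lambda H^2)$ of its mean, with probability at least $1-\delta/(2H)$. The remaining event contributes at most $\delta/2$ to the expected loss.

Let $E=\|g_\theta-g_{\theta^\circ}\|$. By \eqref{eq:MeanTD} and \eqref{eq:Gain}, the objective of \eqref{eq:Fitted} at $\theta'=\theta^\circ$ is at most $E/(4\Lambda)+\eta^\circ+\nu$. The same bound holds at the minimizer. By the design property, the next error is at most $E/2+2\Lambda(\eta^\circ+\nu)$. Starting from $E\leq2$, we end with $E\leq\delta/(4H^2)+4\Lambda\eta^\circ$.

By contraction, $\|Q_\theta-Q_{\theta^\circ}\|\leq HE$ and $\|Q_{\theta^\circ}-Q_\star\|\leq H\eta^\circ$. The loss of $\pi_\theta$ is at most $2H\|Q_\theta-Q_\star\|$, hence at most $\delta/2+10\Lambda H^2\eta^\circ$.
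\end{IEEEproof}

\begin{theorem} \label{thm:General}
Let $0<\kappa\leq1/20$. Consider the problems satisfying \eqref{eq:Error} in which $\phi=(\phi_1,\ldots,\phi_d)$ has compact range and $g_\star$ lies in the span of the $\phi_j$.
\begin{itemize}
\item[(i)] Let $p=\lceil400\kappa^2d\rceil$ and $0<\delta\leq H$. With a simulator, an MPC policy with $\E\|V^{\pi_\theta}-V_\star\|\leq\delta$ can be learned from
\begin{align*}
\tilde O\big(\min\{d,\kappa^{-2}\}^{2p}\,dH^6/\delta^2\big)
\end{align*}
transitions.
\item[(ii)] A learner with expected loss below $\kappa/15$ at the initial state on all these problems needs at least
\begin{align*}
\tfrac14\max\Big\{\mathrm e^{\kappa^2d/100},\ (\sqrt d/2)^{\kappa\sqrt d/10}\Big\}-1
\end{align*}
queries.
\end{itemize}
In particular, the number of queries is polynomial in $d$, $H$ and $1/\delta$ if $\kappa\sqrt d$ stays bounded, and superpolynomial in $d$ if $\kappa\sqrt d\to\infty$.
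\end{theorem}
\begin{IEEEproof}
For (i), we build a design by the tensor power method of \cite{Barvinok}. The Kiefer--Wolfowitz theorem \cite{KW} states the following. Every compact set in $\mathbb R^D$ carries a probability measure, supported on at most $D(D+1)/2$ points, such that for each linear function $f$ the maximum of $f^2$ on the set is at most $D$ times its mean. We apply it to the vector of the monomials of degree $p$ in $\phi(x)$, whose dimension is
\begin{align*}
D=\binom{d+p-1}{p}&\leq\min\{d,\ \mathrm e(1+d/p)\}^p\\
&\leq\min\{d,\ (8\kappa)^{-2}\}^p.
\end{align*}
Since $g_\theta^p$ is linear in these monomials, we obtain a design with $|\mathcal X|\leq D^2$ and $\Lambda=D^{1/(2p)}\leq\min\{\sqrt d,1/(8\kappa)\}$.

Let $\Theta$ consist of all $\theta$ in the span of the vectors $\phi(x)$ with $\|g_\theta\|\leq1$. Choose $\theta^\circ\in\Theta$ with $g_{\theta^\circ}=g_\star$, so that $V_{\theta^\circ}=V_\star$ and $\eta^\circ=0$. By \eqref{eq:Error}, the left side of \eqref{eq:Gain} is at most $2\gamma\eps\|V_\theta-V_{\theta^\circ}\|\leq2\kappa\|g_\theta-g_{\theta^\circ}\|$. Hence Lemma \ref{lem:Gain} applies.

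For (ii), let $\rho=\kappa/5$, and let $v_1,\ldots,v_J\in\mathbb R^d$ be unit vectors with $|v_i^\top v_j|\leq\rho$ for $i\neq j$. In Lemma \ref{lem:Hide}, take $Z=\{1,\ldots,J\}$, $\mu=I$, $k=1$, $n_a=J$, $o(j)=\sigma(z,j)=z_j=j$ and $g_i(z)=-v_i^\top v_z$. Put $\phi=v_z$ on the copies of $z$, and $\phi=0$ on neutral pairs. The left side of \eqref{eq:Hide} is at most $2\rho H(1+1/\kappa)\leq4H/5$. For $i\neq j$, the right side is at least $(1-\rho)H\geq4H/5$. The lemma therefore applies with $\Gamma=4H/5$ and $C\leq3H/\kappa$, and gives the loss $\kappa/15$.

It remains to choose the vectors. Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ violate the condition with probability at most $2\mathrm e^{-\rho^2d/2}$. A union bound thus allows $J=\lfloor\mathrm e^{\rho^2d/4}\rfloor$. Alternatively, for $d\geq4$, take a prime $r$ between $\sqrt d/2$ and $\sqrt d$. Following \cite{DeVore}, use the normalized indicator vectors in $\mathbb R^{r^2}$ of the graphs of the polynomials of degree at most $\lfloor\rho r\rfloor$ over $\mathbb F_r$. Two such graphs share at most $\rho r$ points, and there are at least $r^{\rho r}$ of them. The claim is void if neither family has two members.
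\end{IEEEproof}

The choice of parametrization thus affects how wrong the model may be. Local bases tolerate any $\kappa<1$, whereas the worst global bases tolerate only $\kappa$ of order $d^{-1/2}$.

\section{Analytical Case Studies} \label{sec:Cases}

\subsection{Unmodeled Faults}
Suppose that the real system follows a deterministic model $f$, except that with probability $\eps$ a fault draws the next state from an unknown kernel $P_1$. Then
\begin{align*}
g_\star=\gamma\eps\,(P_1V_\star-V_\star\circ f).
\end{align*}
Assume that the bracket is a function of $r$ known variables in $[0,1]^r$, with Lipschitz constant $C_0$ in the maximum norm. The multilinear hat functions on a grid of mesh $h$ form a local basis with $d=(1+1/h)^r$ and $\eta=2\gamma\eps C_0h$. For $\lambda<1$, the resolution contributes $8\kappa C_0h/(1-\lambda)$ per episode to \eqref{eq:Regret}. With a long enough horizon, an expected loss $\delta$ is therefore reached with
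\begin{align*}
d=\left(2+O\left(\frac{\kappa C_0}{(1-\lambda)\delta}\right)\right)^r
\end{align*}
parameters. Below the threshold, a better model thus also allows a coarser parametrization.

\subsection{Convex Linear MPC} \label{sec:Convex}
Convexity allows one to replace \eqref{eq:Error} by a bound on the size of the prediction error. Let the state and input sets be compact and convex, with nonempty interiors. Let the model $\hat s_+=As+Ba$ map their product into the state set, and let $A$ have spectral norm at most one. The real system may be nonlinear and stochastic, with
\begin{align*}
\E\big[\,|s_+-As-Ba|\ \big|\ s,a\big]\leq\bar e,\qquad\forall\,s,a.
\end{align*}

\begin{Corollary}
In this setting, let $N=\infty$, and let $L$ and $\phi$ be continuously differentiable, with $\|\nabla g_\theta\|\leq C_1\|g_\theta\|$ for all $\theta$. For $\theta\in\Theta$, let $L+g_\theta$ be $m_0$-strongly convex with an $m_1$-Lipschitz gradient. If
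\begin{align*}
4\Lambda\gamma HC_1(1+m_1/m_0)\,\bar e\leq1,
\end{align*}
then the conclusion of Lemma \ref{lem:Gain} holds for every $\theta^\circ\in\Theta$.
\end{Corollary}
\begin{IEEEproof}
Fix an interior state $s$, and put $E'=\|\nabla(g_\theta-g_{\theta^\circ})\|$. Let $(x_k)$ and $(x^\circ_k)$ be the unique optimal predicted state-input sequences for $\theta$ and $\theta^\circ$. They minimize strongly convex functions over the same convex set. Adding the two variational inequalities gives
\begin{align*}
m_0\sum_k\gamma^k|x_k-x^\circ_k|^2\leq E'\sum_k\gamma^k|x_k-x^\circ_k|.
\end{align*}
By the Cauchy--Schwarz inequality, $\sum_k\gamma^k|x_k-x^\circ_k|\leq HE'/m_0$. The admissible input sequences do not depend on $s$, so Danskin's theorem yields
\begin{align*}
\nabla V_\theta(s)=\sum_k\gamma^k(A^k)^\top\nabla_s(L+g_\theta)(x_k).
\end{align*}
Hence $V_\theta-V_{\theta^\circ}$ is Lipschitz with constant $HE'(1+m_1/m_0)$. The left side of \eqref{eq:Gain} is at most $\gamma\bar e$ times this constant. Since $E'\leq C_1\|g_\theta-g_{\theta^\circ}\|$, condition \eqref{eq:Gain} holds.
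\end{IEEEproof}

\section{Conclusions}
For discounted problems with bounded costs, every wrong model admits a correction of the stage cost, but the accuracy of the model decides whether that correction can be learned. For piecewise constant corrections and the error measure \eqref{eq:Error}, the worst-case threshold is one expected discounted model failure. Below it, a TD rule with resets approaches the optimal performance with an amount of data nearly linear in the number of parameters. Closed-loop episodes suffice under the slightly stronger condition $\eps<1-\gamma$. Above it, no method avoids an exponential amount of data on all problems.

We have not settled the critical case $\kappa=1$, nor the range $1-\gamma\leq\eps\leq(1-\gamma)/\gamma$ without resets. Our results concern performance only, and do not guarantee stability or the satisfaction of hard state constraints during learning.

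\end{document}
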